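# Partial Personalization Makes Deep Networks Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** General convergence guarantees for partially personalized deep models stop at stationary points. When all devices are alike, cryptographic assumptions rule out efficient global optimization. We show that differences between devices can remove this barrier. Suppose that the devices share a network, and that their personal heads read its hidden units and vary along each of them. We give a federated algorithm that learns a near-optimal shared representation in polynomial time, under any input distribution, from two noisy samples per device. The result covers Boolean circuits and quantized neural networks of *arbitrary depth*, real-weighted networks with rational activations, and two-layer ReLU networks with personal biases. An inverse-polynomial amount of heterogeneity suffices. With one sample per device, the problem remains cryptographically hard.

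## 1 Introduction

In federated learning (McMahan et al., 2017), a server trains a model on data that stay on many devices. Device $i$ draws examples $(x,y)$ from its own distribution $\mathcal D_i$. Partial model personalization gives all devices a shared part $u$ and each device a personal part $v_i$. For a shared representation $G_u$, personal linear heads and the square loss, the problem is

$$
\underset{u,\ \{v_i\}}{\text{minimize}}\quad \mathbf E_i\, F_i(u,v_i),\qquad F_i(u,v_i)=\mathbf E_{(x,y)\sim\mathcal D_i}\big(v_i\cdot G_u(x)-y\big)^2. \tag{1}
$$

Pillutla et al. (2022) analyze two algorithms, FedAlt and FedSim, for general smooth objectives of this form. They prove convergence to stationary points, and they find empirically that small personal parts work well in deep models. A stationary point, however, need not contain any useful feature. This leaves the main question open: *can a deep shared representation be learned efficiently, with a guarantee on its predictions?*

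The natural guess is no. If the devices are identical, then (1) is ordinary supervised learning. That problem is cryptographically hard for circuits (Goldreich et al., 1986) and even for two-layer ReLU networks (Daniely and Vardi, 2021).

We prove that the answer is yes once the personal parameters vary. Two labels from one device are correlated through that device's head. These correlations carry enough information to rebuild the shared computation layer by layer. The learner never observes a hidden unit or a head, and it never needs two labels for the same input.

**Contributions.**

- We give a federated algorithm, FedLift, with a *global guarantee in time polynomial in the depth* (Theorem 1). It has no access to individual hidden units, so it cannot correct their errors directly. We control these errors by combining implicit rounding with abstention on a small set of inputs.
- We obtain *distribution-free polynomial-time learning* for four model classes (Theorem 2). One class contains every polynomial-size Boolean circuit. Another contains every quantized feedforward network, with no restriction on depth, fan-in or Lipschitz constant. Training can be made locally differentially private.
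- We prove a *separation between one and two samples per device* (Theorem 3). Assuming one-way functions, there are instances where even the model common to all devices cannot be learned efficiently from one sample per device, although two samples suffice. We also show that diversity at the last layer alone is not enough.

**Related work.** Chen et al. (2023) sharpen the stationarity rates of Pillutla et al. General statistical guarantees for shared representations rely on empirical risk minimization (Baxter, 2000; Du et al., 2021; Aliakbarpour et al., 2024). Efficient global guarantees are known for linear representations (Collins et al., 2021; Tripuraneni et al., 2021), subspaces of a fixed kernel space (Meunier et al., 2023), and shared subsets of coordinates (Bairaktari et al., 2022). The closest multi-task result is due to Collins et al. (2024). They show that gradient training of a two-layer ReLU network recovers a relevant linear subspace under Gaussian inputs, with a number of tasks exponential in its dimension.

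The closest result on depth is due to Daniely (2026), who learns label hierarchies of polynomial depth. There, each example carries all of its labels, which may be majorities of the gates in one layer. Rivest and Sloan (1994) learn circuits gate by gate from a teacher, using hypotheses that may abstain. In our setting, an example carries one noisy number. That number mixes all layers, with unknown weights that change from device to device.

Several of our ingredients are known. Cross-moments of independent samples from one task are used for subspace recovery by Kong et al. (2020) and Duchi et al. (2022). Layerwise nonlinear expansion followed by compression appears in Livni et al. (2013), Tabanelli et al. (2026) and Dandi et al. (2026). Removal of high-leverage points goes back to Blum et al. (1998), and restoration of noisy signals to von Neumann (1956). What is new here is the learnability theorem and the error analysis that makes arbitrary depth possible.

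## 2 Partially Personalized Models

Inputs lie in a set $\mathcal X\subseteq[-1,1]^d$ and labels lie in $[-1,1]$. Devices are drawn independently from a population. Device $i$ has input distribution $P_i$ and regression function $f_i(x)=\mathbf E_{\mathcal D_i}[y\mid x]$. The label noise is otherwise arbitrary. Let $P=\mathbf E_iP_i$. Inner products and norms of functions are taken in $L^2(P)$.

In the four models below, each $P_i$ is a mixture of the same $R$ unknown, arbitrary distributions, in the spirit of Marfoq et al. (2021). The mixture weights vary across devices, independently of the personal parameters. The case $R=1$ is a common input distribution. The learner knows only bounds on the numerical parameters, and does not know the wiring.

The first three models have linear heads on a shared feature vector $\Phi$:

$$
f_i=v_i\cdot\Phi,\qquad \|v_i\|_1\le V,\qquad \mathbf E_i[v_iv_i^\top]\succeq\nu I. \tag{2}
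$$

The last condition is the usual task diversity assumption. It holds, for example, when arbitrary heads receive independent centered perturbations of variance $\nu$ in each coordinate. Our heads read from every layer, as in intermediate-layer probing (Evci et al., 2022).

**(a) Boolean circuits.** Here $\mathcal X\subseteq\{0,1\}^d$. The vector $\Phi(x)\in\{0,1\}^k$ lists the gate values of a circuit with $k$ gates of fan-in at most two.

**(b) Quantized networks.** Again $\mathcal X\subseteq\{0,1\}^d$. The $k$ neurons have pre-activations

$$
z_j=u_{j0}+u_j\cdot x+\sum_{j'<j}u_{jj'}\,\sigma_{j'}(z_{j'}), \tag{3}
$$

which take integer values in $[-B,B]$ for an integer $B\ge1$. The activations $\sigma_j$ are arbitrary. All weights and activation values are at most $B$ in absolute value. The features are $\Phi_{j,b}=\mathrm{ReLU}(z_j-b)$ for $b=-B-1,\dots,B-1$.

Two personal parameters per neuron are enough for (2). For example, take $f_i=\sum_j a_{ij}\,\mathrm{ReLU}(z_j-b_{ij})$ with uniform shifts and independent scales of random sign.

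**(c) Rational networks.** The pre-activations are given by (3), with real weights, and are arranged in $L$ layers. The incoming weights of each neuron, including its bias, have $\ell_1$ norm at most $B$. The activation $\sigma$ is a fixed rational function with no real pole, such as $z^2$ or $z/(1+z^2)$. The features are $\Phi_j=\sigma(z_j)$, and we assume that they lie in $[-1,1]$. For $L=1$, this is ordinary output-layer personalization of a two-layer network.

**(d) Two-layer ReLU networks.** The input weights are shared, while the biases and output weights are personal:

$$
f_i(x)=\sum_{j=1}^k a_{ij}\,\mathrm{ReLU}(u_j\cdot x-b_{ij}).
$$

We normalize so that $|u_j\cdot x|\le1$ on $\mathcal X$, $\|u_j\|_1\le B$, $\|a_i\|_1\le1/3$ and $b_{ij}\in[-2,1]$. Diversity means that $\mathbf E[a_ia_i^\top\mid b_i]\succeq\nu I$ and that each $b_{ij}$ has density at least $\nu$ on $[-2,1]$. The vectors $u_j$ need not be linearly independent or separated.

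## 3 Algorithm and Analysis

FedLift adds one shared layer per round. It expands the current representation into monomials and keeps the directions in which two samples from one device are most correlated. Write $K=(1+d+r)^D$.

> **Algorithm 1: FedLift**
>
> **Input:** width $r$, degree $D$, rounds $T$, devices per round $m$, ridge $\lambda$, threshold $\Lambda$.
>
> Set $\mathcal X_0=\mathcal X$ and $G_0\equiv0\in\mathbb R^r$. For $t=0,\dots,T-1$:
>
> 1. The server samples $m$ fresh devices and broadcasts the layers built so far. These define $\psi_t(x)=\mathbf 1\{x\in\mathcal X_t\}\,(1,x,G_t(x))^{\otimes D}\in\mathbb R^K$.
> 2. Each device draws two independent examples $(x,y),(x',y')$. It returns $\psi_t(x)\psi_t(x)^\top$ and $yy'\,\psi_t(x)\psi_t(x')^\top$.
> 3. The server averages and symmetrizes these to obtain $\widehat C$ and $\widehat\Gamma$, respectively. It sets $W=(\widehat C+2\lambda I)^{-1/2}$ and lets $U\in\mathbb R^{K\times r}$ hold the top $r$ orthonormal eigenvectors of $W\widehat\Gamma W$.
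> 4. With $\phi_t=W\psi_t$, it sets
> $$\mathcal X_{t+1}=\{x\in\mathcal X_t:\|\phi_t(x)\|^2\le\Lambda\},\qquad G_{t+1}(x)=\mathbf 1\{x\in\mathcal X_{t+1}\}\,U^\top\phi_t(x).$$
>
> **Return** $G=G_T$.

Step 3 is related to the alternating updates of FedAlt. From a zero head, a gradient step on the first example gives a head proportional to $yU^\top\phi_t(x)$. To first order, this lowers the loss on the second example by a multiple of $yy'\phi_t(x)^\top UU^\top\phi_t(x')$. Step 3 maximizes the average of this gain. Collins et al. (2024) identify the same contrastive effect of updating the head first.

### 3.1 Assumptions

We analyze FedLift under three general assumptions, which we verify for the four models in Appendix A.2. Let $h_j:\mathcal X\to[-1,1]$ be finitely many unknown functions, called *units*, arranged in layers $1,\dots,L$. For a bounded function $g$, define

$$
Q(g)=\mathbf E_i\big(\mathbf E_{\mathcal D_i}[y\,g(x)]\big)^2=\mathbf E\big[yy'g(x)g(x')\big].
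$$

**Assumption 1 (Diversity).** There is $\kappa\ge1$ such that $\langle g,h_j\rangle^2\le\kappa^2Q(g)$ for every unit $j$ and every bounded $g$.

Thus a function that correlates with a unit also correlates with the labels of some devices.

**Assumption 2 (Dimension).** There are $g_1,\dots,g_r\in L^2(P)$ and $\mu\ge0$ such that $Q(g)\le\mu\|g\|^2$ for every bounded $g$ orthogonal to $g_1,\dots,g_r$.

For linear heads on finitely many features in the setting of §2, this holds with $\mu=0$.

The last assumption says that a polynomial improves an estimate of a unit, given good estimates of the earlier units. Write $j'\prec j$ if $j'$ lies in an earlier layer than $j$.

**Assumption 3 (Local refinement).** There are $\rho,\gamma\in(0,1]$, $H\ge1$ and numbers $A_{jj'}\ge0$ with the following property. Each unit $j$ has a polynomial $p_j$ in $x$, $\xi_j$ and $(\xi_{j'})_{j'\prec j}$. Its degree is at most $D$, its coefficients have $\ell_1$ norm at most $H$, and

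$$
|p_j(x,\xi)-h_j(x)|\le(1-\gamma)\,|\xi_j-h_j(x)|+\gamma\sum_{j'\prec j}A_{jj'}\,|\xi_{j'}-h_{j'}(x)| \tag{4}
$$

whenever $x\in\mathcal X$ and $|\xi_{j'}-h_{j'}(x)|\le\rho$ for all $j'\prec j$.

We define $s_j=1+\sum_{j'\prec j}A_{jj'}s_{j'}$ and let $S\ge\max_js_j$. The polynomials $p_j$ are used only in the analysis.

### 3.2 The Challenge of Depth and Implicit Rounding

**Error growth.** Without compression, the degree of the features would grow exponentially with the depth. Compression introduces errors, and a gate can pass on the sum of the errors in its inputs. A direct analysis therefore needs exponentially many samples.

If we had an estimate of each Boolean gate, we could round it to $\{0,1\}$. But the server only learns a subspace. Each gate is approximately $\alpha\cdot G_t$ for an unknown vector $\alpha$.

**Implicit rounding.** The polynomial $\chi(\xi)=3\xi^2-2\xi^3$ fixes $0$ and $1$ and has zero derivative at both. It turns a uniform error $\omega$ into $O(\omega^2)$. For $D\ge3$, the function $\chi(\alpha\cdot G_t)$ lies in the span of $\psi_t$ for *every* $\alpha$. So the expansion contains the rounded gates, although the server cannot locate them.

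**Abstention.** Rounding needs uniform accuracy, while compression preserves only mean-square accuracy. On rare inputs with large errors, $\chi$ makes matters worse.

However, the change made by compression has the form $w\cdot\phi_t$ for a short vector $w$. It is therefore uniformly small wherever $\|\phi_t\|^2\le\Lambda$. Step 4 discards the remaining inputs, which have probability at most $K/\Lambda$. For a circuit, one round then maps a uniform error $\omega$ to $O(\sqrt\Lambda\,(\omega^2+\eta))$, where $\eta$ is the statistical error. The threshold $\Lambda$ need not grow polynomially with $1/\omega$. Hence inverse-polynomial values of $\omega$ and $\eta$ keep the error below $\omega$ at every depth.

### 3.3 Main Results

The first result is proved in Appendix A.1.

**Theorem 1 (Recovery of all units).** Suppose that Assumptions 1–3 hold with constant $D$. Let $0<\varepsilon\le\rho$ and $0<\delta<1$. Choose the parameters as in (7) and (8), so that $T=O\big(L\gamma^{-1}\log\frac{2KLS}{\gamma\varepsilon}\big)$, and suppose that

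$$
\mu\le\frac{\gamma^4\varepsilon^3}{128\,\kappa^2S^4KT}. \tag{5}
$$

Then the number of devices and the running time of FedLift are polynomial in $d,r,L,H,S,\kappa,1/\gamma,1/\varepsilon$ and $1/\delta$. With probability at least $1-\delta$, we have $P(\mathcal X_T)\ge1-\varepsilon$, and every unit $j$ has a vector $\alpha_j\in\mathbb R^r$ such that

$$
|\alpha_j\cdot G(x)-h_j(x)|\le\varepsilon\qquad\text{for all }x\in\mathcal X_T.
$$

To personalize, a device fits a least-squares head on $G$ using $N$ fresh examples and truncates its predictions to $[-1,1]$. Call this predictor $\hat f_i$. The next result is proved in Appendix A.2.

**Theorem 2 (Polynomial-time learning).** Consider model (a) or (b) at any depth, model (c) at constant depth, or model (d). Let $\varepsilon,\delta\in(0,1)$. With suitable parameters, FedLift uses two samples per device and runs in time polynomial in $d,k,B,V,R,1/\nu,1/\varepsilon$ and $1/\delta$. With probability at least $1-\delta$, we have $P(\mathcal X_T)\ge1-\varepsilon$, and every device satisfies

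$$
\mathbf E\,\|\hat f_i-f_i\|_{L^2(P_i)}^2\le\varepsilon+P_i(\mathcal X\setminus\mathcal X_T)+\frac{8r}{N+1}, \tag{6}
$$

where the expectation is over its $N$ examples. The width is $r=kR$ in (a) and (c), $r=k(2B+1)R$ in (b), and polynomial in (d).

The conclusion also holds for model (c) at any depth $L$, provided that $B=O(1)$ and the weights from any one hidden layer into a neuron have $\ell_1$ norm $O(1/L)$.

The left side of (6) is the excess over the Bayes risk. The middle term on the right averages to at most $\varepsilon$ over the devices. Thus FedLift competes with every possible choice of representation and heads in (1).

When $R=1$, the middle term is at most $\varepsilon$ for *each* device, however atypical its head. In models (a)–(c), the last term then matches the bound for the same estimator when it is given the true features.

**Privacy.** Each device sends one bounded message, and the server uses only averages. By adding Laplace noise (Dwork et al., 2006), the message becomes $\varepsilon_{\rm p}$-differentially private with respect to the device's entire dataset. Theorems 1 and 2 continue to hold, with additional polynomial dependence on $1/\varepsilon_{\rm p}$; see Remark 6.

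## 4 Hardness Results

The next theorem shows that both the second sample and some diversity below the last layer are needed. It is proved in Appendix A.3.

**Theorem 3 (One sample versus two).** Assume that one-way functions exist, and let $\beta=d^{-c}/2$ for any fixed integer $c\ge0$. There is a family of instances of model (a), indexed by a random key $s$, with uniform inputs, $k=\mathrm{poly}(d)$ and $\nu=(\beta/k)^2$. On every device, each label equals a common function $F_s(x)\in\{\pm1\}$ with probability at least $1-\beta$. Moreover:

1. With two samples per device, a polynomial-time learner outputs, with probability at least $0.9$, a classifier that agrees with $F_s$ on $99\%$ of inputs.
2. With one sample per device, no polynomial-time learner predicts $F_s$ on a fresh input with non-negligible advantage.
3. Suppose instead that the labels are $y=\pm F_s(x)$, with one random sign per device, so that the heads vary only at the output. Then no polynomial-time learner predicts a fresh label of a given device with non-negligible advantage, however many samples per device it uses.

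So personalization can help even when the only goal is a single global model. In these instances, the deviations of the devices from $F_s$ look like independent label noise unless one compares two samples from the same device.

## 5 Discussion

Optimization analyses of federated learning usually treat heterogeneity as a cost. Our results show that it can also make an intractable learning problem tractable. They also give a computational reason to attach personal parameters to intermediate layers: variation there suffices at any depth, whereas variation at the output alone does not.

The results have limits. The polynomial exponents are large, and FedLift returns its own network rather than the original weights. We do not prove that FedAlt or FedSim achieves the same guarantee. Two cases of particular interest remain open: ReLU neurons of unbounded fan-in with personal output weights but no personal biases, and deep ReLU networks without quantization.

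# Appendix

## A Analysis: Full Proofs

Sections A.1, A.2 and A.3 prove Theorems 1, 2 and 3. Section A.4 collects the technical lemmas.

### A.1 Analysis of FedLift

**Parameters.** For a positive integer $J$, set

$$
T=2JL,\qquad\Lambda=\frac{KT}{\varepsilon},\qquad\omega=\frac\varepsilon S,\qquad\Delta=\frac{\gamma\omega}{2S\sqrt\Lambda},\qquad\eta=\frac{\gamma\Delta}2. \tag{7}
$$

Take the least $J$ for which $e^{-\gamma J}\le\Delta/4$. Since $\Delta$ is proportional to $J^{-1/2}$, we have $J=O\big(\gamma^{-1}\log\frac{2KLS}{\gamma\varepsilon}\big)$. Next, set

$$
\tau=\frac{\eta^2}{16\kappa^2},\qquad\lambda=\frac{\eta^2}{12\cdot9^DH^2},\qquad\Psi=(1+d+\Lambda)^D,\qquad m=\Big\lceil\frac{2T\Psi^2}{\delta\lambda^2\tau^2}\Big\rceil. \tag{8}
$$

Condition (5) says exactly that $\mu\le\eta^2/(8\kappa^2)$. All these quantities and their inverses are polynomially bounded, which gives the stated complexity.

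**Notation.** Write $\|g\|_t=\|g\mathbf 1_{\mathcal X_t}\|$. Within round $t$, we condition on the earlier rounds and drop the index from $\psi_t$ and $\phi_t$. Let

$$
C=\mathbf E_P[\psi\psi^\top],\qquad\Gamma=\mathbf E[yy'\psi(x)\psi(x')^\top],\qquad Z=WCW.
$$

Then $\|w\cdot\phi\|^2=w^\top Zw$ and $Q(w\cdot\phi)=w^\top W\Gamma Ww$.

**Proof of Theorem 1.** We work on the event of Claim 4 below. Part (b) of that claim gives $P(\mathcal X_T)\ge1-\varepsilon$.

We prove the following by induction on $\ell$. For each unit $j$ in layer $\ell$ and each $t$ with $2J\ell\le t\le T$, there is $\alpha_j^t$ of norm at most $3$ such that $\hat h_j^t=\alpha_j^t\cdot G_t$ satisfies

$$
\|\hat h_j^t-h_j\|_t\le s_j\Delta,\qquad\sup_{\mathcal X_t}|\hat h_j^t-h_j|\le s_j\omega. \tag{9}
$$

Since $s_j\omega\le\varepsilon$, the case $t=T$ proves the theorem.

*Construction.* Fix $j$ in layer $\ell$. Put $t_0=2J(\ell-1)$ and $\alpha_j^{t_0}=0$. Given $\alpha_j^t$ of norm at most $3$, where $t\ge t_0$, define

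$$
g^t(x)=\mathbf 1\{x\in\mathcal X_t\}\;p_j\big(x,\hat h^t(x)\big).
$$

Pad each monomial of $p_j$ with factors equal to $1$. It then becomes a product of $D$ linear forms in $(1,x,G_t)$, each of norm at most $3$. Hence $g^t=c\cdot\psi_t$ with $\|c\|\le3^DH$.

Let $E_t=\|g^t-h_j\|_t$, and take $\alpha_j^{t+1}$ from Claim 5. The next step verifies the hypothesis $E_t+\eta\le1$ of that claim.

*Mean-square error.* By the induction hypothesis, the earlier units have uniform error at most $\varepsilon\le\rho$ on $\mathcal X_t$. So (4) applies there. Let $e_t=\|\hat h_j^t-h_j\|_t$. Using $\sum_{j'}A_{jj'}s_{j'}=s_j-1$ and $\eta=\gamma\Delta/2$, we get

$$
E_t+\eta\le(1-\gamma)e_t+\gamma\big(s_j-\tfrac12\big)\Delta.
$$

We have $e_{t_0}\le1$ and $s_j\Delta\le1$. By induction on $t$, the right side is at most $1$, so Claim 5 applies and gives $e_{t+1}\le E_t+\eta$. Unrolling this recursion and using $(1-\gamma)^J\le\Delta/4$ yields

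$$
e_t\le s_j\Delta\quad\text{and}\quad E_t+\eta\le s_j\Delta\qquad\text{for }t\ge t_0+J.
$$

*Uniform error.* Let $e_t^\infty=\sup_{\mathcal X_t}|\hat h_j^t-h_j|$. Since $\|G_t(x)\|\le\sqrt\Lambda$, we always have $e_t^\infty\le3\sqrt\Lambda+1\le4\sqrt\Lambda$. For $t\ge t_0+J$, inequality (4) and Claim 5 give

$$
\begin{aligned}
e_{t+1}^\infty&\le(1-\gamma)e_t^\infty+\gamma(s_j-1)\omega+\sqrt\Lambda\,S\Delta\\
&=(1-\gamma)e_t^\infty+\gamma\big(s_j-\tfrac12\big)\omega.
\end{aligned}
$$

For $t\ge t_0+2J$, it follows that

$$
e_t^\infty\le\sqrt\Lambda\,\Delta+\big(s_j-\tfrac12\big)\omega\le s_j\omega.
$$

This proves (9). ∎

It remains to prove the two claims.

**Claim 4 (Estimation).** With probability at least $1-\delta$, the following hold in every round.

- (a) $C+\lambda I\preceq W^{-2}\preceq C+3\lambda I$. In particular, $0\preceq Z\preceq I$.
- (b) $P(\mathcal X_t\setminus\mathcal X_{t+1})\le\varepsilon/T$.
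- (c) If $U^\top w=0$, then $|\langle h_j,w\cdot\phi\rangle|\le\eta\|w\|/2$ for every unit $j$.

*Proof.* We have $\|\psi(x)\|^2\le\Psi$, so each reported matrix has Frobenius norm at most $\Psi$. The devices are independent. Hence $\widehat C$ and $\widehat\Gamma$ each have mean squared Frobenius error at most $\Psi^2/m$. Since $\tau\le1$, Markov's inequality and a union bound over $2T$ events show that, with probability at least $1-\delta$, every round satisfies

$$
\|\widehat C-C\|_{\rm op}\le\lambda,\qquad\|\widehat\Gamma-\Gamma\|_{\rm op}\le\lambda\tau. \tag{10}
$$

The first bound gives (a). Since $\mathbf E_P\|\phi(x)\|^2=\operatorname{tr}Z\le K$, Markov's inequality gives (b).

For (c), let $M=W\Gamma W$ and $\widehat M=W\widehat\Gamma W$. By (a), $\|W\|_{\rm op}^2\le1/\lambda$, so $\|\widehat M-M\|_{\rm op}\le\tau$.

The vectors $w$ for which $w\cdot\phi$ is orthogonal to $g_1,\dots,g_r$ form a subspace of codimension at most $r$. On this subspace, Assumption 2 gives $w^\top Mw\le\mu\|w\|^2$. So the $(r+1)$-th largest eigenvalue of $M$ is at most $\mu$, and that of $\widehat M$ is at most $\mu+\tau$.

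If $U^\top w=0$, we therefore have

$$
Q(w\cdot\phi)=w^\top Mw\le(\mu+2\tau)\|w\|^2\le\frac{\eta^2}{4\kappa^2}\|w\|^2.
$$

Assumption 1 now gives (c). ∎

**Claim 5 (One round of compression).** Assume the event of Claim 4. Let $g=c\cdot\psi_t$ with $\|c\|\le3^DH$. Let $E=\|g-h_j\|_t$, and suppose that $E+\eta\le1$. Then there is $\alpha$ with $\|\alpha\|\le3$ such that

$$
\|\alpha\cdot G_{t+1}-h_j\|_{t+1}\le E+\eta,\qquad\sup_{\mathcal X_{t+1}}|\alpha\cdot G_{t+1}-g|\le\sqrt\Lambda\,(E+\eta).
$$

*Proof.* Put $\theta=W^{-1}c$, so that $g=\theta\cdot\phi$. Define

$$
\alpha=U^\top\theta,\qquad w=(I-UU^\top)\theta.
$$

On $\mathcal X_{t+1}$, we have $\alpha\cdot G_{t+1}=g-w\cdot\phi$.

Since $0\preceq I-Z\preceq I$, Claim 4(a) gives

$$
\|(I-Z)\theta\|^2\le\theta^\top(I-Z)\theta=c^\top(W^{-2}-C)c\le3\lambda\|c\|^2\le\eta^2/4.
$$

As $\theta\cdot w=\|w\|^2$, it follows that

$$
\langle g,w\cdot\phi\rangle=\theta^\top Zw\ge\|w\|^2-\eta\|w\|/2.
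$$

Let $e=g-h_j\mathbf 1_{\mathcal X_t}$, so that $\|e\|=E$. The function $w\cdot\phi$ vanishes outside $\mathcal X_t$. By Claim 4(c),

$$
\langle e,w\cdot\phi\rangle\ge\|w\|^2-\eta\|w\|. \tag{11}
$$

Since $\|w\cdot\phi\|\le\|w\|$, Cauchy–Schwarz and (11) give $\|w\|\le E+\eta$. The uniform bound follows because $\|\phi(x)\|\le\sqrt\Lambda$ on $\mathcal X_{t+1}$.

Using (11) again,

$$
\|e-w\cdot\phi\|^2\le E^2-\|w\|^2+2\eta\|w\|\le E^2+\eta^2.
$$

Restricting to $\mathcal X_{t+1}$ gives the mean-square bound. Finally,

$$
\|\alpha\|^2\le c^\top W^{-2}c\le\|g\|^2+3\lambda\|c\|^2\le(1+E)^2+\eta^2\le9.\qquad∎
$$

**Remark 6 (Privacy).** The two matrices sent by a device have total entrywise $\ell_1$ norm at most $2K\Psi$. Adding independent Laplace noise of scale $4K\Psi/\varepsilon_{\rm p}$ to each entry thus makes the message $\varepsilon_{\rm p}$-differentially private. The noise adds at most $32K^4\Psi^2/(m\varepsilon_{\rm p}^2)$ to each mean squared Frobenius error. Multiplying $m$ by $1+32K^4/\varepsilon_{\rm p}^2$ restores (10).

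**Remark 7 (Finite precision).** Exact arithmetic is not needed. The proof uses $\widehat C$ and $\widehat\Gamma$ only through (10), so small backward errors in the eigendecompositions can be absorbed by halving the sampling tolerances. Computing $G_{t+1}$ from $\psi_t$ to Euclidean accuracy $\eta/3$ adds at most $\eta$ to each bound in Claim 5. Inverse-polynomial precision in each layer therefore changes only the constants in (5), (7) and (8).

### A.2 Analysis of the Four Models

**Proof of Theorem 2.** For each model, we verify Assumptions 1–3 and condition (5) with polynomially bounded parameters. We also show that every $f_i$ is uniformly within $\varepsilon/2$ of a combination $\sum_jc_jh_j$ with $\|c\|_1\le V'$, for a polynomially bounded $V'\ge1$.

This suffices. Apply Theorem 1 with accuracy $\min\{\rho,\varepsilon/(2V')\}$. The head $\sum_jc_j\alpha_j$ then has error at most $\varepsilon$ on $\mathcal X_T$. Outside $\mathcal X_T$ it predicts zero, so its error is at most $1$. Lemma 11 gives (6).

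**Boolean circuits.** Take the gates as units. Lemma 8 gives Assumptions 1 and 2 with $\kappa=\max\{1,\nu^{-1/2}\}$, $r=kR$ and $\mu=0$.

Let $p_j$ be the multilinear extension of gate $j$. We evaluate it at $\chi(\xi_{j'})$ for an argument that is a gate, and at the relevant coordinate of $x$ for an argument that is an input bit. This polynomial has degree at most $6$ and bounded coefficients.

A multilinear extension of a Boolean gate is $1$-Lipschitz in each argument on $[0,1]^2$. By Lemma 9, inequality (4) holds with $\gamma=1$, $\rho=1/16$ and $\sum_{j'}A_{jj'}\le8\rho=1/2$. So we may take $S=2$ at every depth. Each $f_i$ is exactly a combination of units, with coefficient norm at most $V$.

**Quantized networks.** For each neuron $j$, create three consecutive layers of units, where $b$ ranges over $-B,\dots,B$:

$$
\bar z_j=z_j/B,\qquad\zeta_{j,b}=\frac1{1+8(z_j-b)^2},\qquad I_{j,b}=\mathbf 1\{z_j=b\}.
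$$

Thus $L=3k$.

Each unit equals $g(z_j)$ for some $g:\{-B,\dots,B\}\to[-1,1]$. Extend $g$ by zero to the integers below $-B$. Comparing second differences gives

$$
g(z)=\sum_{b=-B-1}^{B-1}\big(g(b+1)-2g(b)+g(b-1)\big)\,\mathrm{ReLU}(z-b).
$$

So each unit is $a\cdot\Phi$ with $\|a\|\le4\sqrt{2B+1}$. Lemma 8 gives Assumptions 1 and 2, with $r=k(2B+1)R$ and $\mu=0$. Conversely, each feature is a combination of the indicators $I_{j,b}$ whose coefficients have $\ell_1$ norm $O(B^2)$. This gives $V'$.

For Assumption 3, set

$$
q=1+72B^2,\qquad\gamma=1/q,\qquad S=15Bq,\qquad\rho=\frac1{12kB^2S}.
$$

If a polynomial $p$ satisfies (4) with $\gamma=1$, then $(1-\gamma)\xi_j+\gamma p$ satisfies it for our $\gamma$, with the same $A$. We use this for the first and third rules below, and we bound the values $s$ by induction over the neurons.

- For $\bar z_j$, divide (3) by $B$ and substitute $\sigma_{j'}(z_{j'})=\sum_b\sigma_{j'}(b)\chi(I_{j',b})$. By Lemma 9, the row sum of $A$ is at most $k(2B+1)B\cdot4\rho\le1/S$. Hence $s\le2$.
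- For $\zeta_{j,b}$, apply Lemma 10 with $z_j=B\bar z_j$. Perturbed values of $z_j$ lie in $[-2B,2B]$. There the denominator lies in $[1,q]$, and the function is $3$-Lipschitz. Hence $s\le1+6Bq\le7Bq$.
- For $I_{j,b}$, note that the vector $(\zeta_{j,b})_b$ is the matrix $\big(1/(1+8(b-b')^2)\big)_{b,b'}$ applied to $(I_{j,b'})_{b'}$. This matrix has unit diagonal and off-diagonal row sums at most $\pi^2/24<1/2$. Its inverse therefore has absolute row sums at most $2$, and it provides a linear rule. Hence $s\le1+14Bq\le S$.

All three rules have degree at most $3$ and polynomially bounded coefficients.

**Rational networks.** Take the features as units. Lemma 8 applies as it did for circuits, and each $f_i$ is exactly a combination of units.

Write $\sigma=\sigma_1/\sigma_2$, where $\sigma_1,\sigma_2$ are polynomials and $\sigma_2\ge1$ on $\mathbb R$. For $\rho=1$, perturbed pre-activations lie in $[-2B,2B]$. On this interval, the maximum $q$ of $\sigma_2$ and the Lipschitz constant $\ell_\sigma$ of $\sigma$ are polynomially bounded in $B$. Lemma 10 gives Assumption 3 with constant degree, $\gamma=1/q$ and $A_{jj'}=q\ell_\sigma|u_{jj'}|$.

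We may therefore take $S=(1+q\ell_\sigma B)^L$, which is polynomial at constant depth. In the case of arbitrary depth, let $S_\ell$ be the largest $s_j$ in layer $\ell$. Then $S_\ell\le1+(c/L)\sum_{\ell'<\ell}S_{\ell'}$ for a constant $c$. This gives $S_\ell\le(1+c/L)^L\le e^c$.

**Two-layer ReLU networks.** Write $z_j=u_j\cdot x$. The units are $\mathsf T_l(z_j)$ for $0\le l\le n$, where $\mathsf T_l$ is the Chebyshev polynomial of degree $l$.

*Approximation.* Jackson's theorem states that a $1$-Lipschitz function on $[-1,1]$ is uniformly within $O(1/n)$ of a polynomial of degree $n$. Choose $n=O(1/\varepsilon)$ so that every function $\mathrm{ReLU}(\cdot-b)$ with $b\in[-2,1]$ is approximated within $\varepsilon$. The approximating polynomial is bounded by $4$, so its Chebyshev coefficients are bounded by $8$. Hence $f_i$ is within $\varepsilon/3$ of a combination of units, with $V'=3(n+1)$.

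*Refinement.* Put the units with $l=0,1$ in the first layer. For $l\ge2$, put the unit in layer $1+\lceil\log_2l\rceil$ and use the identity

$$
\mathsf T_l=2\,\mathsf T_{\lceil l/2\rceil}\mathsf T_{\lfloor l/2\rfloor}-\mathsf T_{l\bmod2}.
$$

This gives Assumption 3 with $D=2$, $\gamma=\rho=1$ and row sums of $A$ at most $7$. So we may take $S=8n^3$.

*Diversity.* Lemma 8(a) and the two diversity conditions give, for each $j$,

$$
Q(g)\ge\nu^2\int_{-2}^1\langle g,\mathrm{ReLU}(z_j-b)\rangle^2\,db.
$$

Define $w=\mathsf T_l''$ on $[-1,1]$. On $[-2,-1)$, let $w$ be the affine function satisfying

$$
\int_{-2}^{-1}w(b)\,db=\mathsf T_l'(-1),\qquad\int_{-2}^{-1}w(b)(-1-b)\,db=\mathsf T_l(-1).
$$

Taylor's formula gives $\mathsf T_l(z)=\int_{-2}^1w(b)\,\mathrm{ReLU}(z-b)\,db$ for $|z|\le1$. Since $|\mathsf T_l'|\le l^2$ and $|\mathsf T_l''|\le l^4$ on $[-1,1]$, we have $|w|=O(n^4)$. Cauchy–Schwarz gives Assumption 1 with $\kappa=O(n^4/\nu)$.

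*Dimension.* Fix a positive integer $n'$. For each $j$, take as knots the grid of mesh $1/n'$ on $[-2,1]$ together with the $n'-1$ quantiles of $b_{ij}$. There are at most $4n'$ knots. Each open interval between consecutive knots has length at most $1/n'$ and contains $b_{ij}$ with probability at most $1/n'$.

Interpolate $b\mapsto\mathrm{ReLU}(z_j-b)$ linearly between the knots. The error vanishes unless $z_j$ and $b$ lie in the same open interval, and then it is at most $1/n'$. This gives approximations $\tilde f_i$ in a fixed space of dimension at most $4n'k$. By Cauchy–Schwarz and $\|a_i\|_2\le1$,

$$
\sup_x\mathbf E_i\big(f_i(x)-\tilde f_i(x)\big)^2\le k/(n')^3.
$$

Lemma 8(b) gives Assumption 2 with $r=4n'kR$ and $\mu=k/(n')^3$.

Because $D=2$, the right side of (5) is at least $1/((n')^2\log(2n'))$ times an inverse polynomial in the other parameters. So (5) holds for a polynomially bounded $n'$. ∎

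### A.3 Analysis of the Hard Instances

**Proof of Theorem 3.** If one-way functions exist, there is a family $F_s:\{0,1\}^d\to\{\pm1\}$, computed by polynomial-size circuits, that no polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage (Goldreich et al., 1986; Håstad et al., 1999).

Let $h_1,\dots,h_k$ be the gates of such a circuit. We include the output gate and its negation, so that $F_s=h_k-h_{k-1}$. Device $i$ has uniform signs $\xi_i\in\{\pm1\}^k$ and labels a uniform input $x$ as follows.

- With probability $1-\beta$, it outputs $F_s(x)$.
- Otherwise, it picks a uniform gate $j$. It outputs $\xi_{ij}$ if $h_j(x)=1$, and a fresh uniform sign if $h_j(x)=0$.

Then

$$
f_i=(1-\beta)(h_k-h_{k-1})+\frac\beta k\sum_j\xi_{ij}h_j.
$$

So (2) holds with $V=2$ and $\nu=(\beta/k)^2$.

*Part 1.* Run FedLift. Then fit a truncated least-squares head using one example from each of $N$ fresh devices. The regression function of these examples is $(1-\beta)(h_k-h_{k-1})$. By Theorem 1 and Lemma 11, the expected squared error can be made smaller than any given constant in polynomial time. A wrong sign costs squared error at least $(1-\beta)^2\ge1/4$. Markov's inequality gives the claim.

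*Part 2.* If a device is used only once, its label in the second case is a uniform sign independent of $x$. The learner's data can thus be simulated with oracle access to $F_s$. If the oracle is a random function, the learner has negligible advantage, since a fresh input has almost certainly not been queried. A non-negligible advantage for $F_s$ would distinguish the two oracles.

*Part 3.* The simulator draws the sign of each device itself, and can then generate any polynomial number of samples from the oracle. Multiplying a predicted label by the device's sign gives a prediction of $F_s(x)$. The argument of Part 2 applies. ∎

### A.4 Technical Lemmas

**Lemma 8 (Mixtures of input distributions).** In the setting of §2, the following hold.

- (a) $Q(g)\ge\mathbf E_i\langle g,f_i\rangle^2$. Under (2), this gives $\langle g,a\cdot\Phi\rangle^2\le\|a\|^2Q(g)/\nu$ for every vector $a$.
- (b) Suppose that the functions $\tilde f_i$ lie in a fixed space of bounded functions of dimension at most $r_0$, and that $\sup_x\mathbf E_i(f_i(x)-\tilde f_i(x))^2\le\mu$. Suppose also that $\tilde f_i$ depends only on the personal parameters. Then Assumption 2 holds with $r=r_0R$ and this $\mu$.

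*Proof.* Write $P_i=\sum_c\pi_{ic}P^{(c)}$ and $\bar\pi_c=\mathbf E_i\pi_{ic}$, omitting components with $\bar\pi_c=0$. Then

$$
Q(g)=\mathbf E_i\Big(\sum_c\pi_{ic}\,\mathbf E_{P^{(c)}}[gf_i]\Big)^2.
$$

The weights are independent of the personal parameters. Jensen's inequality over the weights gives the first part of (a). Under (2), we have $\mathbf E_i\langle g,f_i\rangle^2\ge\nu\|\mathbf E_P[g\Phi]\|^2$, and Cauchy–Schwarz gives the second part.

For (b), multiply each element of a basis of the given space by each bounded density $dP^{(c)}/dP$. If $g$ is orthogonal to all these products, then $\mathbf E_{P^{(c)}}[g\tilde f_i]=0$ for all $c$ and $i$. Jensen's inequality over $c$, followed by Cauchy–Schwarz, gives

$$
Q(g)\le\sum_c\bar\pi_c\,\mathbf E_i\big(\mathbf E_{P^{(c)}}[g(f_i-\tilde f_i)]\big)^2\le\mu\sum_c\bar\pi_c\,\mathbf E_{P^{(c)}}[g^2]=\mu\|g\|^2.\qquad∎
$$

**Lemma 9 (Rounding).** Let $\chi(\xi)=3\xi^2-2\xi^3$. If $b\in\{0,1\}$ and $|\xi-b|\le\rho\le1/2$, then $\chi(\xi)\in[0,1]$ and $|\chi(\xi)-b|\le4\rho|\xi-b|$.

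*Proof.* For $b=0$, we have $0\le\xi^2(3-2\xi)\le4\xi^2\le1$. The case $b=1$ follows from $\chi(1-\xi)=1-\chi(\xi)$. ∎

**Lemma 10 (Rational units).** Let $h_j=\sigma(z)$, where $\sigma=\sigma_1/\sigma_2$ is a ratio of polynomials. Let $z$ be affine in $x$ and the earlier units, with coefficient $u_{jj'}$ on $h_{j'}$. Let $\hat z$ be the same expression with $\xi_{j'}$ in place of $h_{j'}$. Suppose that $1\le\sigma_2\le q$ and that $\sigma$ is $\ell_\sigma$-Lipschitz on an interval containing $z$ and $\hat z$. Then

$$
p_j=\xi_j+\frac{\sigma_1(\hat z)-\sigma_2(\hat z)\,\xi_j}{q}
$$

satisfies (4) with $\gamma=1/q$ and $A_{jj'}=q\ell_\sigma|u_{jj'}|$.

*Proof.* Put $a=\sigma_2(\hat z)/q\in[1/q,1]$. Then

$$
p_j-h_j=(1-a)(\xi_j-h_j)+a\big(\sigma(\hat z)-\sigma(z)\big).
$$

The triangle inequality and the Lipschitz bound give (4). ∎

**Lemma 11 (Mourtada et al., 2021, Theorem 1).** Let $(X,Y)$ have any distribution on $\mathbb R^r\times[-1,1]$. Let $\hat f$ be the minimum-norm least-squares predictor from $N$ independent examples, truncated to $[-1,1]$. Then

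$$
\mathbf E\big(\hat f(X)-Y\big)^2\le\inf_{\alpha\in\mathbb R^r}\mathbf E(\alpha\cdot X-Y)^2+\frac{8r}{N+1}.
$$
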